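\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[sort,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{What the Training Loss Certifies in Ranking Noise Contrastive Estimation:
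Effective Sample Size and Adversarial Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an energy-based model is trained by ranking noise contrastive estimation (R-NCE), the loss levels off at a value $R$ that depends on the negative sampler. We ask how much this one number says about the accuracy of the model. For energies with polynomial features, smooth samplers, and smooth, concentrated, possibly multi-modal data, we show that it nearly determines the accuracy. In every parameter direction, the information retained by R-NCE is $R$ times the Fisher information, up to a factor that is polynomial in a condition number and in $\log(eK/R)$, where $K$ is the number of negatives. The factor does not depend on the dimension, and the density ratio need not be bounded. Two consequences follow. First, $nR$ acts as an effective sample size, and the observed training loss gives a finite-sample error certificate. Second, the adversarial sampler nearly minimizes the limiting variance within any smooth family, however misspecified, whereas the maximum likelihood sampler can be exponentially worse. For this class of energies, this settles a comparison left open by Singh, Tu and Sindhwani. One non-polynomial feature can reverse the ordering. Finally, for product models we compute the exponential rates of the loss and the variance at every growth rate of $K$.
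\end{abstract}

\section{Introduction}

Energy-based models (EBMs) represent a conditional distribution, such as a multi-modal robot policy, by an unnormalized log-density. Ranking noise contrastive estimation~\cite{ma} fits them without computing a partition function. The model is shown one real event and $K$ negatives from a sampler, and is scored on how well it identifies the real one. \citet{singh} turned this into a practical method for policy learning by training the sampler along with the energy.

Their analysis shows that the estimator is consistent whichever sampler is used. The sampler's effect on accuracy is harder to see. \citet[Section~4.4]{singh} classify training curves by the height at which they level off, and observe that a loss near zero signals \emph{posterior collapse}: the classification problem is so easy that learning stalls. This suggests a quantitative question.
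\begin{quote}
\emph{Does the height of the plateau determine how much information R-NCE extracts from the data?}
\end{quote}
There is reason to doubt it. The plateau is a scalar and the information is a matrix. A sampler can keep the loss high by imitating the data on one small region, which might reveal little about most of the parameters.

The question also bears on how to train the sampler. An adversarial sampler is one that makes the plateau as high as possible. \citet[Section~4.3.2]{singh} give limiting variances for adversarial and non-adversarial samplers, and leave open whether they can be compared when the sampler family is misspecified.

We answer both questions for energies whose features are polynomials of bounded degree. Our contributions are the following.
\begin{itemize}
\item \textbf{The plateau determines the information matrix:} The R-NCE information lies between $(R/\Gamma)I$ and $(R\Gamma)I$, where $I$ is the Fisher information. The factor $\Gamma$ is dimension-free and polylogarithmic in $K/R$ (Theorem~\ref{thm:main}). The sampler may miss entire modes of the data.
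\item \textbf{The training loss is a certificate:} With $P$ parameters and $n$ examples, the squared error is at most of order $\Gamma^3P/(nR)$, and $R$ can be bounded from below by the observed loss (Theorem~\ref{thm:finite}).
\item \textbf{The adversary is nearly variance-optimal:} This holds in all directions at once (Corollary~\ref{cor:adv}). The maximum likelihood sampler can be exponentially worse. If the energy has a feature that reweights separated modes, it is the adversary that can be exponentially worse (Proposition~\ref{prop:sep}).
\item \textbf{Posterior collapse has an exact rate:} For product models, the plateau decays with a random coding exponent. The gain from redrawing negatives is limited by a list decoding exponent (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Related work}

\paragraph{Efficiency of NCE.}
Limiting variances were derived by \citet{gutmann} for binary NCE, and by \citet{ma} and \citet{singh} for R-NCE. The last two works compare R-NCE with maximum likelihood when $K\to\infty$ and when the sampler equals the data distribution, respectively. \citet{olmin} identify R-NCE with contrastive divergence for a conditional importance sampling kernel. The formula \eqref{eq:dirichlet} below is the Dirichlet form of that kernel. \citet{ryu} prove finite-sample bounds for several NCE variants on bounded exponential families, with constants that depend on worst-case density ratios.

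\paragraph{Poor Noise Distributions.}
For binary NCE, \citet{liu} exhibit exponentially flat landscapes. They also control the conditioning through the Bhattacharyya coefficient when data and noise belong to one well-conditioned exponential family. \citet{lee} prove an exponential upper bound on the Hessian, and an exponential lower bound on the variance, for a product distribution with Gaussian noise. Our bounds are two-sided, cover conditional models and all $K$, and do not require the sampler to be a product or to belong to the model family.

\paragraph{Choosing the Noise.}
Adversarial noise was proposed in~\cite{bose,gao}. \citet{chehab} show that the variance-optimal noise generally differs from the data distribution, so one cannot expect the adversary to be exactly optimal. The closest precedent for our main theorem concerns a single normalizing constant. There the variance of bridge sampling is an explicit function of an overlap integral~\cite{bennett,meng}, and \citet{xing} minimizes it with an $f$-GAN. We are not aware of an analogous result for the parameters of the energy.

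\paragraph{Techniques.}
Small-ball inequalities for polynomials under log-concave measures~\cite{carbery,glazer} control the mean square of a degree $m$ polynomial on a set of mass $R$ only up to a factor $R^{2m}$. We need a polylogarithmic factor, and we do not assume log-concavity. We follow the idea of comparing a polynomial with its own derivatives, used for Gaussian measures by \citet{kane} and, through integration by parts, by \citet{nourdin}. Exponential moments of a divergence are obtained by a classical change of variables~\cite{ustunel}. The finite-sample proof is a small-ball argument in the spirit of \citet{mendelson}, and Theorem~\ref{thm:rate} uses the bounding method of \citet{gallager}.

\section{Ranking Noise Contrastive Estimation}

\subsection{Notation}

Contexts $x\in\R^{d_x}$ have density $p(x)$, where $d_x=0$ is allowed. Events $y\in\R^d$ have conditional density $p(y\mid x)$, and the sampler has density $p_\xi(y\mid x)$. All densities are positive. The energy $\en_\theta$, with $\theta\in\R^P$, is realizable: $p(y\mid x)\propto\exp\en_{\theta_\star}(x,y)$. Define the features and the Fisher information by
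\[
s(x,y):=\nabla_\theta\en_{\theta_\star}(x,y),\qquad I:=\E\,\Cov(s(x,y)\mid x).
\]
We assume that $I$ is finite and positive definite. The identity matrix is written $\Id$.

Draw $(x,y_0)$ from the data, and $y_1,\dots,y_K$ independently from $p_\xi(\cdot\mid x)$. R-NCE maximizes
\[
L(\theta,\xi):=\E\,\ell_{\theta,\xi},\qquad
\ell_{\theta,\xi}:=\log\frac{e^{\en_\theta(x,y_0)}/p_\xi(y_0\mid x)}{\sum_{j=0}^Ke^{\en_\theta(x,y_j)}/p_\xi(y_j\mid x)}.
\]
Put $w(x,y):=p(y\mid x)/p_\xi(y\mid x)$ and $\pi_j:=w(x,y_j)/\sum_kw(x,y_k)$. Given $x$ and the unordered candidates, $\pi$ is the posterior law of the real one. Hence $\theta_\star$ maximizes $L(\cdot,\xi)$, and the \emph{plateau}
\[
R(\xi):=-L(\theta_\star,\xi)=\E[-\log\pi_0]\in(0,\log(K+1)]
\]
is the expected entropy of $\pi$. Within a family $\Xi$, a \emph{Stackelberg adversary} is a maximizer $\bar\xi$ of $R$~\cite[Section~4.3.2]{singh}.

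With $s_j:=s(x,y_j)$, the gradient of $\ell_{\theta,\xi}$ at $\theta_\star$ is $U:=s_0-\sum_j\pi_js_j$. It has mean zero, and the \emph{R-NCE information} is
\[
H(\xi):=\E[UU^\T]=\E\,\Cov_{j\sim\pi}(s_j).
\]
We have $0\prec H\preceq I$. Under the usual regularity conditions, $H=-\nabla^2_\theta L(\theta_\star,\xi)$.

\paragraph{Intuition.}
Up to a logarithm, $R$ is the probability that a draw from $\pi$ selects a negative. The matrix $H$ is this probability times half the second moment of the feature difference between the real event and the selected negative. So our question is whether two events that are confused with each other, possibly an exponentially rare occurrence, still differ in every feature.

\subsection{Redrawing the Negatives}

Suppose the loss of each example is averaged over $M$ independent sets of negatives, as when negatives are redrawn in each of $M$ epochs. Let $\Sigma:=\Cov(\E[U\mid x,y_0])\preceq H$. The averaged gradient has covariance $\Sigma+(H-\Sigma)/M$, so the sandwich formula for the limiting covariance of $\sqrt n(\hat\theta_n-\theta_\star)$ gives
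\begin{equation}\label{eq:VM}
V_M:=\frac1MH^{-1}+\Bigl(1-\frac1M\Bigr)H^{-1}\Sigma H^{-1},
\qquad\frac1MH^{-1}\preceq V_M\preceq H^{-1}.
\end{equation}
Our statements about limiting variances are statements about these matrices.

\begin{rmk}
The variances that \citet{singh} report, and ask to compare, are $V_1=H^{-1}$. Their estimator is defined with $M=\infty$, but their calculation evaluates $\Cov(U)$ in place of $\Sigma$. The two cases differ. If $p_\xi=p$, then $H=\frac K{K+1}I$ and $\E[U\mid x,y_0]=\frac K{K+1}(s_0-\E[s\mid x])$ (cf.~\cite{olmin}). Thus $V_1=(1+1/K)I^{-1}$, while $V_\infty=I^{-1}$. We therefore keep $M$ explicit.
\end{rmk}

\section{Analysis}

We use three assumptions. Let $\rho_0(x,y,y'):=p(x)p(y\mid x)p(y'\mid x)$ be the density of a context with two independent events.

\begin{assmp}[Polynomial features]\label{a:poly}
Each coordinate of $s$ is a polynomial in $(x,y)$ of degree at most $m$, where $m\ge1$.
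\end{assmp}

\begin{assmp}[One-sided smoothness]\label{a:smooth}
The functions $\log p(x)$, $\log p(y\mid x)$ and $\log p_\xi(y\mid x)$ are $C^2$ in $(x,y)$, with Hessians $\succeq-\beta\,\Id$ for some $\beta>0$.
\end{assmp}

\begin{assmp}[Concentration of the data]\label{a:conc}
There is an $r>0$ such that $\E_{z\sim\rho_0}e^{\dist(z,S)/r}\le2$ for every Borel set $S$ with $\rho_0(S)\ge1/2$.
\end{assmp}

We call $\kappa:=1+r\sqrt\beta$ the condition number. Assumption~\ref{a:poly} covers $\en_\theta=\en_0+\theta^\T s$ with a non-polynomial base energy $\en_0$. Assumption~\ref{a:smooth} excludes narrow peaks, but allows deep valleys between modes and is preserved under mixing. Assumption~\ref{a:conc} holds with $r=O(a+b)$ if $z$ stays within distance $b$ of an $a$-Lipschitz image of a standard Gaussian vector.

For example, let $y=Ax+u+\sigma\zeta$, where $x,u,\zeta$ are independent, $x$ and $\zeta$ are standard Gaussian, and $u$ is any bounded random vector. Then the data satisfy Assumptions~\ref{a:smooth} and~\ref{a:conc} with constants depending only on $\|A\|_{\mathrm{op}}$, $\sigma$ and $\sup|u|$, whatever the dimension or the number of modes.

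No assumption relates the sampler to the data. Proofs for this section are in Appendix~\ref{app}.

\subsection{The Plateau and the Information}

\begin{restatable}[Loss and Information]{thm}{mainthm}\label{thm:main}
For each $m$ there is a constant $B_m\ge1$ such that, with
\[
\Gamma(t):=B_m\,\kappa^{4m}\bigl(\log(eK/t)\bigr)^{2^{m+1}+2m-1},
\]
Assumptions~\ref{a:poly}--\ref{a:conc} imply, for every $K\ge1$ and with $R=R(\xi)$,
\[
\frac{R}{\Gamma(R)}\,I\;\preceq\;H(\xi)\;\preceq\;R\,\Gamma(R)\,I.
\]
The upper bound does not require the sampler to be smooth.
\end{restatable}

Fix $m$, $\kappa$ and $K$. A plateau bounded away from zero then guarantees a constant fraction of the efficiency of maximum likelihood, in every direction and for all $d_x$, $d$ and $P$. At the other extreme, posterior collapse affects all parameters at the same exponential rate.

The main step of the proof concerns the law of a confused pair. Although this law may sit far in the tails of the data, it obeys an integration by parts estimate with a constant of order $\log(eK/R)$. That estimate prevents any polynomial from being uniformly small on it.

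\begin{restatable}{rmk}{sharprmk}\label{rmk:sharp}
We have not optimized the exponents in $\Gamma$, but neither of its two factors can be removed. Take $K=1$, $p=\calN(0,1)$ and $s(y)=y$. The sampler $\calN(b,1)$ gives $H=O(R/\log(e/R))$ as $b\to\infty$. The sampler $\calN(0,\e^2)$ gives $H=O(R/\kappa^2)$ as $\e\to0$.
\end{restatable}

\subsection{A Finite-Sample Certificate}

The quantity $nR$ is an effective sample size outside the asymptotic regime as well. Let $L_n(\theta)$ be the average of $\ell_{\theta,\xi}$ over $n$ independent examples, each with one set of negatives. The sampler is fixed, or trained on separate data.

\begin{restatable}[Effective Sample Size]{thm}{finitethm}\label{thm:finite}
Let $\en_\theta=\en_0+\theta^\T s$, suppose Assumptions~\ref{a:poly}--\ref{a:conc} hold, and let $\delta\in(0,1)$. For a universal constant $C$, put
\[
\e_n(t):=\frac{C\,\Gamma(t)^3P}{\delta\,n\,t}.
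\]
\begin{enumerate}
\item If $\e_n(R)\le1/\log(eP)$, then with probability at least $1-\delta$ the function $L_n$ has a maximizer on $\R^P$, and every maximizer satisfies $(\hat\theta_n-\theta_\star)^\T I(\hat\theta_n-\theta_\star)\le\e_n(R)$.
\item Let $\hat R:=-\sup_\theta L_n(\theta)$ be the optimal training loss. With probability at least $1-2\delta$, if $\hat R>0$ and $\e_n(\delta\hat R)\le1/\log(eP)$, then the same conclusion holds with the bound $\e_n(\delta\hat R)$.
\end{enumerate}
\end{restatable}

Given bounds on $m$ and $\kappa$, the second statement can be evaluated from the training run alone.

\subsection{Comparing Samplers}

\begin{restatable}[Near-Optimality of the Adversary]{cor}{advcor}\label{cor:adv}
Let $\bar\xi$ be a Stackelberg adversary in a family $\Xi$, and suppose Assumptions~\ref{a:poly}--\ref{a:conc} hold with the sampler $p_{\bar\xi}$. For a constant $C_m$ depending only on $m$, every $\xi\in\Xi$ and every finite $M$,
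\[
V_M(\bar\xi)\preceq C_m\,M\,\Gamma(R(\bar\xi))^2\,V_M(\xi).
\]
\end{restatable}

The case $M=1$ compares the two variance matrices of \citet{singh}. The family $\Xi$ may be arbitrarily misspecified. Since $R$ does not involve $s$, the same sampler is nearly optimal for all polynomial models of the data and all functions of their parameters.

The maximum likelihood sampler $\xi_{\mathrm{mle}}$, which maximizes $\E\log p_\xi(y\mid x)$, has no such guarantee. The next result shows this, and also shows that Assumption~\ref{a:poly} cannot simply be dropped.

\begin{restatable}[Separations]{prop}{sepprop}\label{prop:sep}
Let there be no context, and let $\Xi$ consist of the Gaussians with covariance $\succeq\Id$. In each case below, $\Xi$ contains a sampler with $R\ge1/4$. Let $\bar\xi$ be any such sampler, for instance an adversary.
\begin{enumerate}
\item Let $p=\frac12\calN(0,\Id)+\frac12\calN(0,4\Id)$ on $\R^d$ and $\en_\theta=\log p+\theta^\T y$. Then, with $C$ universal,
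\[
V_1(\bar\xi)\preceq C\log^3(eK)\,\Id,\qquad V_1(\xi_{\mathrm{mle}})\succeq\frac{e^{d/40}}{4K}\,\Id.
\]
\item Let $p=\frac12\calN(-b,1)+\frac12\calN(b,1)$ with $b\ge1$, and $\en_\theta=\log p+\theta\tanh(by)$. Then, with $C$ universal and $c_K>0$ depending only on $K$,
\[
V_1(\bar\xi)\ge c_Ke^{c_Kb^2},\qquad V_1(\xi_{\mathrm{mle}})\le Cb.
\]
\end{enumerate}
\end{restatable}

In both cases, a sampler can keep the plateau high by matching just one mixture component. That suffices for polynomial features, which are determined by their values on one component. It reveals almost nothing about the relative weight of two distant modes, which is what $\theta$ controls in the second case.

\subsection{The Rate of Posterior Collapse}

We finish by computing the plateau when the sampler makes the same error in each of many coordinates. Let $p_1,q_1$ be positive densities on $\R$ with $\mathrm{KL}(p_1\|q_1)<\infty$. Let $T:\R\to\R$ be non-constant, with $\E_{p_1}e^{\e|T|}<\infty$ for some $\e>0$. Consider
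\[
p=p_1^{\otimes d},\qquad p_\xi=q_1^{\otimes d},\qquad \en_\theta(y)=\log p(y)+\sum_{i=1}^d\theta_iT(y^{(i)}).
\]
With the R\'enyi divergence $D_\alpha:=\frac1{\alpha-1}\log\int p_1^\alpha q_1^{1-\alpha}$ and $D_1:=\mathrm{KL}(p_1\|q_1)$, define
\[
E_j(c):=\max_{0\le\gamma\le j}\gamma\,\bigl(D_{1/(1+\gamma)}-c\bigr),\qquad j=1,2.
\]
These have the form of Gallager's random coding exponents for lists of size one and two~\cite{gallager}.

\begin{restatable}[Exact Rates]{thm}{ratethm}\label{thm:rate}
Let $d\to\infty$ with $d^{-1}\log K\to c\in[0,\infty)$ and $d^{-1}\log M\to c'\in[0,\infty]$. For unit vectors $v\perp(1,\dots,1)$,
\[
\frac1d\log R\to-E_1(c),\qquad
\frac1d\log v^\T V_Mv\to\max\{E_1(c)-c',\;2E_1(c)-E_2(c)\}.
\]
\end{restatable}

The plateau is therefore exponentially small exactly when $c<D_1$. For $p_1=\calN(0,1)$ and $q_1=\calN(b,1)$ we have $D_\alpha=\alpha D$ with $D=b^2/2$, and the rates are as follows.
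\begin{center}
\begin{tabular}{c|ccc}
\hline
 & $0\le c\le D/9$ & $D/9\le c\le D/4$ & $D/4\le c\le D$\\
\hline
$1/R$ and $V_1$ & $D/2-c$ & $D/2-c$ & $(\sqrt D-\sqrt c)^2$\\
$V_\infty$ & $D/3$ & $2\sqrt{Dc}-3c$ & $(\sqrt D-\sqrt c)^2$\\
\hline
\end{tabular}
\end{center}

\begin{rmk}
Corollary~\ref{cor:adv} must depend on $M$. At $c=0$, the rates of $1/R$ and $V_\infty$ are $D_{1/2}$ and $2(D_{1/2}-D_{1/3})$. Take $p_1=\calN(0,1)$ and $T(t)=t$. For $q_1=\calN(0,\sigma^2)$ with $\sigma\to\infty$, both divergences are $\log\sigma+O(1)$. So the first rate diverges and the second stays bounded. Choose $b$ large, and then $\sigma$ large. The adversary prefers $\calN(b,1)$ to $\calN(0,\sigma^2)$, although its $V_\infty$ is exponentially larger. By \eqref{eq:VM}, this reversal requires exponentially many redraws.
\end{rmk}

\section{Conclusion}

For polynomial features, the R-NCE plateau measures the fraction of the Fisher information that training retains, up to the factor $\Gamma$. It thus provides an error certificate and a statistical reason to train the sampler adversarially. We have not addressed the cost of finding the adversary, or its quality as a warm start for sampling. Two mathematical questions remain. One is whether the exponent of the logarithm in $\Gamma$ can be made polynomial in $m$. The other is which neural features admit a similar theorem, given that Proposition~\ref{prop:sep} excludes features that reweight separated modes freely.

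\appendix

\section{Proofs}\label{app}

Write $q=p_\xi$ and $\Lambda:=\log(eK/R)$. Since $R\le\log(K+1)\le K$, we have $\Lambda\ge1$. For $z=(x,y,y')$, a prime denotes evaluation at $(x,y')$ in place of $(x,y)$. Besides $\rho_0$, we use the probability densities
\[
\rho_1:=\rho_0/w=p(x)q(y\mid x)p(y'\mid x),\qquad\rho_2:=\rho_0/w'=p(x)p(y\mid x)q(y'\mid x).
\]
Rescaling $(x,y)$ leaves $R$, $H$, $I$ and $\kappa$ unchanged. So whenever Assumption~\ref{a:smooth} is in force we take $\beta=1$. Then $\kappa=1+r$ and $\nabla^2\log\rho_i\succeq-3\Id$.

Positive constants $c,C$ are universal, constants $c_m,C_m$ depend only on $m$, and all may change from line to line. We will use the following consequence of Markov's inequality:
\begin{equation}\label{eq:moments}
X\ge0,\quad B\ge1,\quad\E e^X\le e^B\quad\Longrightarrow\quad\|X\|_{L^k}\le C_kB.
\end{equation}

\subsection{The Law of a Confused Pair}

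For a real or complex function $\Phi(x,y)$, define
\[
\calD_K(\Phi):=\E\,\Var_{j\sim\pi}\Phi(x,y_j),\qquad G_K:=\E[1-\pi_0].
\]
Thus $v^\T Hv=\calD_K(v^\T s)$. Because $\pi$ is the posterior law of the real candidate,
\[
\calD_K(\Phi)=\tfrac12\E\sum_{j\ge1}\pi_j|\Phi(x,y_0)-\Phi(x,y_j)|^2.
\]
Put $\psi_\lambda(x):=\int q(y\mid x)(1-e^{-\lambda w})\,\rmd y$. By symmetry among the negatives and the identity $1/a=\int_0^\infty e^{-\lambda a}\rmd\lambda$,
\begin{gather}
\calD_K(\Phi)=\frac12\int|\Phi-\Phi'|^2k_K\rho_0,\qquad G_K=\int k_K\rho_0,\label{eq:dirichlet}\\
k_K(z):=\E\Bigl[\frac K{w+w'+\sum_{j=2}^Kw(x,y_j)}\Bigm|z\Bigr]
=K\int_0^\infty e^{-\lambda(w+w')}(1-\psi_\lambda)^{K-1}\rmd\lambda.\notag
\end{gather}
We replace $k_K$ with a comparable kernel that is easier to differentiate:
\begin{equation}\label{eq:nu}
\tilde k(z):=K\int_0^\infty\frac{e^{-\lambda(w+w')}}{(1+(K-1)\psi_\lambda)^2}\,\rmd\lambda,\qquad
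\tilde G:=\int\tilde k\rho_0,\qquad\nu:=\tilde k\rho_0/\tilde G.
\end{equation}

\begin{lem}\label{lem:edge}
For every sampler,
\[
\tfrac14\tilde G\,\E_\nu|\Phi-\Phi'|^2\le\calD_K(\Phi)\le\tilde G\,\E_\nu|\Phi-\Phi'|^2,\qquad
\frac R{2\Lambda}\le G_K\le R,\qquad\frac{G_K}2\le\tilde G\le2G_K.
\]
Moreover, $K/\tilde G\le e^{2\Lambda}$, and $\int\nu^2/\rho_i\le e^{4\Lambda}$ for $i=0,1,2$.
\end{lem}

\begin{proof}
Since $e^{-t}\le2(1+t)^{-2}$ for $t\ge0$, we have $k_K\le2\tilde k$. This gives the upper bound on $\calD_K$ and the lower bound on $\tilde G$.

For the reverse bounds, note that $\calD_K(\Phi)$ is the expected variance of $\Phi(x,y_0)$ given $x$ and the unordered candidates. Revealing which candidate is $y_K$ turns it into $\calD_{K-1}(\Phi)$, so $\calD_K$ is nondecreasing in $K$. So is $G_K$, since $\pi_0$ decreases when a negative is added. By \eqref{eq:dirichlet}, $\calD_K/K$ and $G_K/K$ are nonincreasing. Hence $\calD_J\le(1+J/K)\calD_K$ and $G_J\le(1+J/K)G_K$ for all $J\ge1$. Let $J$ be geometric on $\{1,2,\dots\}$ with mean $K$. Then $\E[J(1-\psi)^{J-1}]=K(1+(K-1)\psi)^{-2}$, so $\tilde k=\E k_J$. Averaging over $J$ gives $\frac12\tilde G\,\E_\nu|\Phi-\Phi'|^2\le2\calD_K(\Phi)$ and $\tilde G\le2G_K$.

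The bound $G_K\le R$ follows from $1-\pi_0\le-\log\pi_0$. As in Fano's inequality, the entropy of $\pi$ is at most $(1-\pi_0)\log(eK/(1-\pi_0))$. By Jensen's inequality, $R\le G_K\log u$ with $u:=eK/G_K$. Therefore $e^\Lambda\ge u/\log u\ge\sqrt u$. It follows that $R\le2\Lambda G_K$ and $K/\tilde G\le u\le e^{2\Lambda}$.

Finally, $\tilde k\le K/(w+w')$. Thus $\nu\le e^{2\Lambda}\rho_i$ for $i=1,2$, and $\int\nu^2/\rho_0\le e^{4\Lambda}\int\rho_0/(ww')=e^{4\Lambda}$.
\end{proof}

\subsection{Integration by Parts}

From here on, polynomials are nonzero and have degree at most $m$. For a polynomial $g(z)$, let
\[
N_g(z):=\Bigl(\sum_{k=0}^m|\nabla^kg(z)|^2\Bigr)^{1/2}>0,
\]
where $|\cdot|$ is the Euclidean norm of a tensor, summed over ordered index tuples. The vector $\mathbf g=(\nabla^kg)_{k\le m}$ satisfies $\partial_v\mathbf g=A_v\mathbf g$, where $A_v$ contracts each tensor with $v$ and moves it down one level. Since $\|A_v\|_{\mathrm{op}}\le|v|$ and $A_v^{m+1}=0$,
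\begin{equation}\label{eq:jet}
|\nabla N_g|\le N_g,\qquad N_g(z+v)=|e^{A_v}\mathbf g(z)|\le(1+|v|)^mN_g(z).
\end{equation}
For a positive, locally Lipschitz probability density $\sigma$, put $\calL_\sigma g:=\Delta g+\nabla\log\sigma\cdot\nabla g$. For $A\ge1$, call $\sigma$ \emph{$A$-regular} if $\|\calL_\sigma g/N_g\|_{L^4(\sigma)}\le A$ for every polynomial $g$.

\begin{lem}\label{lem:exp}
Let $\rho$ be a positive $C^2$ probability density with $\nabla^2\log\rho\succeq-3\Id$. Then $\E_\rho\exp(|\calL_\rho g|/(4N_g))\le4$ for every polynomial $g$. In particular, $\rho$ is $C$-regular.
\end{lem}

\begin{proof}
Let $b:=\nabla g/N_g$. By \eqref{eq:jet}, $|b|\le1$ and $|\nabla b|\le2$. For $t=\pm1/4$, the map $z\mapsto z+tb(z)$ is therefore injective. The power series of the logarithm and the Hessian bound give
\begin{align*}
\log\det(\Id+t\nabla b)&\ge t\dv b-\sum_{k\ge2}2^{-k}/k\ge t\dv b-1/4,\\
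\log\rho(z+tb)&\ge\log\rho(z)+t\,b\cdot\nabla\log\rho-3/32.
\end{align*}
Also, $\dv b+b\cdot\nabla\log\rho=\calL_\rho g/N_g-b\cdot\nabla\log N_g$, and the last term is at most $1$ in absolute value. By a change of variables,
\[
1\ge\int\rho(z+tb)\det(\Id+t\nabla b)\,\rmd z\ge e^{-19/32}\,\E_\rho\exp(t\calL_\rho g/N_g).
\]
Sum over the two signs of $t$ and use $e^{19/32}<2$. Regularity follows from \eqref{eq:moments}.
\end{proof}

\begin{lem}\label{lem:regular}
Under Assumption~\ref{a:smooth}, $\nu$ is $C\Lambda$-regular.
\end{lem}

\begin{proof}
\emph{Step 1: the dependence of $\psi_\lambda$ on the context.}
For a unit vector $v\in\R^{d_x}$,
\[
1=\int q(y\mid x\pm v)\,\rmd y\ge e^{-1/2}\int q\,e^{\pm v\cdot\nabla_x\log q}\,\rmd y.
\]
Hence $\int q\,e^{|v\cdot\nabla_x\log q|}\rmd y\le4$, and the same holds for $p=p(y\mid x)$. Let $\omega:=q(1-e^{-\lambda w})\le\min(q,\lambda p)$. Its logarithmic gradient is a convex combination of $\nabla_x\log q$ and $\nabla_x\log p$, with weight $\lambda w/(e^{\lambda w}-1)$ on the latter. Therefore
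\[
\int\omega\,e^{|v\cdot\nabla_x\log\omega|}\,\rmd y\le4(1+\lambda).
\]
By Fubini's theorem, $\psi_\lambda=\int\omega\,\rmd y$ is Lipschitz in $x$, with weak gradient $\int\nabla_x\omega\,\rmd y$ of norm at most $4(1+\lambda)$. So $\nu$ is locally Lipschitz, and \eqref{eq:nu} may be weakly differentiated under the integral. Jensen's inequality for the density $\omega/\psi_\lambda$ gives
\begin{equation}\label{eq:psi}
e^{|\nabla\log\psi_\lambda|}\le4(1+\lambda)/\psi_\lambda.
\end{equation}

\emph{Step 2: the gradient of $\log\nu$.}
Extend $\nu$ to a law on $(z,\lambda)$ by giving $\lambda$ a conditional density proportional to the integrand in \eqref{eq:nu}. This is $e^{-\lambda(w+w')}$ times a nonincreasing function, so $\E[\lambda\mid z]\le1/(w+w')$. Thus $a_1:=w\E[\lambda\mid z]$, $a_2:=w'\E[\lambda\mid z]$ and $a_0:=1-a_1-a_2$ lie in $[0,1]$. Differentiating gives
\begin{equation}\label{eq:score}
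\nabla\log\nu=\sum_{i=0}^2a_i\nabla\log\rho_i+\eta,\qquad
\eta:=-\E\Bigl[\frac{2(K-1)\nabla\psi_\lambda}{1+(K-1)\psi_\lambda}\Bigm|z\Bigr].
\end{equation}
In particular, $|\eta|\le2\,\E[\,|\nabla\log\psi_\lambda|\mid z]$.

\emph{Step 3: the remainder.}
Let $\dot\psi:=\partial_\lambda\psi_\lambda=\int pe^{-\lambda w}\rmd y$. Then $\dot\psi\le1$, and $\lambda\dot\psi\le\psi_\lambda$ by concavity. Hence $\dot\psi\sqrt{\lambda/\psi_\lambda}\le1$. The marginal density of $(x,\lambda)$ is at most $(K/\tilde G)\,p(x)\dot\psi^2$. Using Jensen's inequality, \eqref{eq:psi}, and the substitution $t=\psi_\lambda(x)$ for each $x$,
\[
\E_\nu e^{|\eta|/4}\le2\,\E\Bigl[\psi_\lambda^{-1/2}+\sqrt{\lambda/\psi_\lambda}\Bigr]
\le\frac{2K}{\tilde G}\int_0^1(t^{-1/2}+1)\,\rmd t\le6e^{2\Lambda}.
\]

\emph{Step 4: conclusion.}
By \eqref{eq:score}, $|\calL_\nu g|/N_g\le\sum_i|\calL_{\rho_i}g|/N_g+|\eta|$. The Cauchy--Schwarz inequality and Lemmas~\ref{lem:edge} and~\ref{lem:exp} give
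\[
\E_\nu\exp\bigl(|\calL_{\rho_i}g|/(8N_g)\bigr)\le2e^{2\Lambda}.
\]
Apply \eqref{eq:moments} to each of the four terms.
\end{proof}

Regularity forces a polynomial to be comparable to its derivatives on a set of non-negligible mass.

\begin{lem}\label{lem:anti}
If $\sigma$ is $A$-regular, then $\E_\sigma[F^2/N_F^2]\ge c_mA^{2-2^{m+1}}$ for every polynomial $F$.
\end{lem}

\begin{proof}
Write $N=N_F$ and $e_k:=\E_\sigma[|\nabla^kF|^2/N^2]$, so that $\sum_{k=0}^me_k=1$. Fix $k<m$, and let $F_J$ denote the entries of $\nabla^kF$.

Let $g:=\sum_J\zeta_JF_J$, where the $\zeta_J$ are independent standard Gaussians. At each $z$, $N_g^2$ is a positive semidefinite quadratic form in $\zeta$ with mean at most $N^2$. Hence $\E_\zeta N_g^4\le3N^4$. Reading $0/0$ as $0$ when $g\equiv0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:vector}
\E_\sigma\sum_J\frac{(\calL_\sigma F_J)^2}{N^2}
=\E_\zeta\E_\sigma\Bigl[\frac{(\calL_\sigma g)^2}{N_g^2}\cdot\frac{N_g^2}{N^2}\Bigr]\le\sqrt3\,A^2.
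\end{equation}
The vector field $b:=N^{-2}\sum_JF_J\nabla F_J$ satisfies $|b|\le1$ and
\[
\frac{\dv(\sigma b)}\sigma=\frac{|\nabla^{k+1}F|^2}{N^2}+\sum_J\frac{F_J\,\calL_\sigma F_J}{N^2}-2\,b\cdot\nabla\log N.
\]
The right side is $\sigma$-integrable by \eqref{eq:vector}. Since $\sigma b$ is integrable too, a cutoff argument gives $\int\dv(\sigma b)=0$. Using \eqref{eq:jet}, \eqref{eq:vector} and $|b|\le|\nabla^kF|/N$, we obtain
\[
e_{k+1}\le(3^{1/4}A+2)\sqrt{e_k}\le4A\sqrt{e_k}.
\]
So $u_k:=e_k/(16A^2)$ satisfies $u_k\ge u_{k+1}^2$. Some $k\le m$ has $e_k\ge1/(m+1)$, and therefore $u_0\ge(16(m+1)A^2)^{-2^m}$.
\end{proof}

\begin{lem}\label{lem:compare}
Suppose Assumption~\ref{a:conc} holds, $A\ge1$, and $\int\sigma^2/\rho_0\le e^{2A}$. Let $\mu_F$ be a median of $N_F$ under $\rho_0$. Then
\[
\E_\sigma F^2\le C_m(\kappa A)^{2m}\mu_F^2.
\]
If $\sigma$ is also $A$-regular, then for all $0<\tau\le c_m(\kappa A)^{-m}\mu_F$,
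\[
\E_\sigma\min(F^2,\tau^2)\ge c_mA^{2-2^{m+1}}\tau^2.
\]
\end{lem}

\begin{proof}
Let $h_-$ and $h_+$ be the distances to $\{N_F\le\mu_F\}$ and $\{N_F\ge\mu_F\}$. By \eqref{eq:jet},
\[
\mu_F(1+h_+)^{-m}\le N_F\le\mu_F(1+h_-)^m.
\]
Cauchy--Schwarz and Assumption~\ref{a:conc} give $\E_\sigma e^{h_\pm/(2r)}\le\sqrt2e^A$. The first claim follows from $|F|\le N_F$ and \eqref{eq:moments}.

Let $\epsilon$ be the lower bound in Lemma~\ref{lem:anti}. Since $\log(1/\epsilon)\le C_mA$, Markov's inequality gives $\sigma(h_+>C_mrA)\le\epsilon/2$ for a suitable $C_m$. So $\sigma(N_F<\tau)\le\epsilon/2$ for the stated range of $\tau$. On $\{N_F\ge\tau\}$ we have $\min(F^2,\tau^2)\ge\tau^2F^2/N_F^2$. As $F^2/N_F^2\le1$, we conclude that $\E_\sigma\min(F^2,\tau^2)\ge\tau^2(\epsilon-\epsilon/2)$.
\end{proof}

\subsection{The Plateau and the Information}

\mainthm*
\begin{proof}
Fix $v$ with $v^\T Iv=1$. Then $F:=v^\T(s-s')$ is a polynomial with $\E_{\rho_0}F^2=2$. By Lemma~\ref{lem:exp}, Lemma~\ref{lem:compare} applies to $\sigma=\rho_0$ with $A=C$, and yields
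\[
c_m\kappa^{-m}\le\mu_F\le C_m\kappa^m.
\]
By Lemmas~\ref{lem:edge} and~\ref{lem:regular}, it also applies to $\sigma=\nu$ with $A=C\Lambda$. Its first part does not use Lemma~\ref{lem:regular}, and gives
\[
v^\T Hv\le\tilde G\,\E_\nu F^2\le C_m\kappa^{4m}\Lambda^{2m}R.
\]
In its second part take $\tau=c_m\kappa^{-2m}\Lambda^{-m}\le1$. Since $\tilde G\ge R/(4\Lambda)$,
\begin{equation}\label{eq:smallball}
v^\T Hv\ge\tfrac14\tilde G\,\E_\nu\min(F^2,1)\ge c_m\kappa^{-4m}\Lambda^{1-2m-2^{m+1}}R\ge R/\Gamma(R),
\end{equation}
provided that $B_m$ is large enough.
\end{proof}

For the examples we use the following consequence of the definition of $k_K$, in the absence of a context:
\begin{equation}\label{eq:bc}
k_K\rho_0\le\frac{K\,pp'}{w+w'}=\frac{K\sqrt{pq}\sqrt{p'q'}}{2\cosh(\frac12\log(w/w'))}\le\frac K2\sqrt{pq}\sqrt{p'q'}.
\end{equation}
The first inequality is an equality when $K=1$.

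\begin{proof}[Proof of Remark~\ref{rmk:sharp}]
For $q=\calN(b,1)$, we have $\sqrt{pq}=e^{-b^2/8}\calN(b/2,1)$ and $|\log(w/w')|=b|y-y'|$. By \eqref{eq:dirichlet} and \eqref{eq:bc}, $G_1\asymp e^{-b^2/4}b^{-1}$ and $H\asymp e^{-b^2/4}b^{-3}$. Since $R\ge G_1$, we get $\Lambda=O(b^2)$ and $H=O(R/\Lambda)$.

For $q=\calN(0,\e^2)$, we have $\kappa\asymp1/\e$. Integrating over $|y|,|y'|\le\e$ gives $R\ge G_1\ge c\e$, while \eqref{eq:bc} gives $H\le C\e^3$.
\end{proof}

\subsection{A Finite-Sample Certificate}

\finitethm*
\begin{proof}
Reparameterize so that $I=\Id$. Write $\Gamma=\Gamma(R)$, and denote sample averages by bars. For a unit vector $v$ and $0<t\le1$,
\[
\ell_{\theta_\star+tv,\xi}-\ell_{\theta_\star,\xi}=t\,v^\T U-\log\sum_j\pi_je^{X_j},\qquad
X_j:=t\,v^\T\Bigl(s_j-\sum_k\pi_ks_k\Bigr).
\]
We have $\sum_j\pi_jX_j=0$ and $e^a\ge1+a+\frac13\min(a^2,1)$. Also, $\log(1+a)\ge3a/4$ on $[0,1/3]$. Therefore
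\[
\log\sum_j\pi_je^{X_j}\ge\frac14\sum_j\pi_j\min(X_j^2,1)
\ge\frac1{16}\sum_{j,k}\pi_j\pi_k\min((X_j-X_k)^2,1)\ge\frac{t^2}{16}W(v),
\]
where $W(v):=\sum_{j,k}\pi_j\pi_k\,\chi(v^\T(s_j-s_k))\in[0,1]$ and $\chi(a):=1-e^{-a^2}$.

For $\zeta\sim\calN(0,2)$ we have $\E_\zeta|e^{\mathrm i\zeta a}-1|^2=2\chi(a)\ge\min(a^2,1)$. With $F=v^\T(s-s')$, Lemma~\ref{lem:edge} and \eqref{eq:smallball} give
\[
\E W(v)=\E_\zeta\,\calD_K(e^{\mathrm i\zeta v^\T s})\ge\tfrac14\tilde G\,\E_\nu\min(F^2,1)\ge R/\Gamma.
\]
By the multiplicative Chernoff bound, $\bar W(v)\ge R/(2\Gamma)$ except with probability $e^{-nR/(8\Gamma)}$.

Next we make this uniform in $v$. The function $\chi$ is $1$-Lipschitz, and $\E\sum_{j\ne k}\pi_j\pi_k=G_K$. So the expected Lipschitz constant of $\bar W$ is at most
\[
\E\sum_{j\ne k}\pi_j\pi_k|s_j-s_k|\le\sqrt{2G_K\tr H}\le R\sqrt{2P\Gamma}.
\]
With probability at least $1-\delta/3$, the Lipschitz constant is at most $3R\sqrt{2P\Gamma}/\delta$. Take a net of the unit sphere with mesh $\epsilon:=\delta/(12\Gamma\sqrt{2P\Gamma})$ and at most $(3/\epsilon)^P$ points. For $C$ large, the hypothesis $\e_n(R)\le1/\log(eP)$ implies
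\[
nR/(8\Gamma)\ge P\log(3/\epsilon)+\log(3/\delta).
\]
A union bound now shows that $\inf_{|v|=1}\bar W(v)\ge R/(4\Gamma)$ with probability at least $1-2\delta/3$.

Since $\E|\bar U|^2=\tr H/n$, we have $|\bar U|\le u:=\sqrt{3P\Gamma R/(\delta n)}$ with probability at least $1-\delta/3$. Take $t:=65u\Gamma/R$. For $C$ large, $t^2\le\e_n(R)\le1$. On the intersection of these events, every unit vector $v$ satisfies
\[
L_n(\theta_\star+tv)-L_n(\theta_\star)\le tu-t^2R/(64\Gamma)<0.
\]
By concavity, $L_n$ attains its maximum, and only within distance $t$ of $\theta_\star$. This proves part~1.

For part~2, we have $\hat R\le-L_n(\theta_\star)$, and the right side is nonnegative with mean $R$. So $\delta\hat R\le R$ with probability at least $1-\delta$. Since $\e_n$ is decreasing on $(0,K]$, the claim follows from part~1.
\end{proof}

\subsection{Comparing Samplers}

\advcor*
\begin{proof}
Let $\bar R=R(\bar\xi)$, and write $R(\xi)=e^{-t}\bar R$ with $t\ge0$. Then $\log(eK/R(\xi))\le(1+t)\log(eK/\bar R)$, which gives $R(\xi)\Gamma(R(\xi))\le C_m\bar R\,\Gamma(\bar R)$. Apply the upper bound of Theorem~\ref{thm:main} to $\xi$ and the lower bound to $\bar\xi$:
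\[
H(\xi)\preceq C_m\bar R\,\Gamma(\bar R)\,I\preceq C_m\Gamma(\bar R)^2H(\bar\xi).
\]
Invert this inequality and use \eqref{eq:VM}.
\end{proof}

\sepprop*
\begin{proof}
If $q$ is one of the two mixture components, then $p\ge q/2$. By symmetry,
\[
R\ge G_1=\iint pq'\frac{w'}{w+w'}\ge\frac12\iint qq'\frac{w'}{w+w'}=\frac14.
\]
Any sampler with $R\ge1/4$ has $\Lambda\le\log(4eK)$.

\emph{Part 1.} Assumption~\ref{a:smooth} holds with $\beta=1$. For a unit vector $v$, the polynomial $F=v^\T(y-y')$ has $N_F^2\ge2$. Lemmas~\ref{lem:regular} and~\ref{lem:anti} with $m=1$ give $\E_\nu F^2\ge c\Lambda^{-2}$. By Lemma~\ref{lem:edge}, $H(\bar\xi)\succeq c\Lambda^{-3}\Id$.

The maximum likelihood sampler is $q=\calN(0,\frac52\Id)$. As an identity between densities,
\[
\sqrt{\calN(0,a\Id)\,\calN(0,a'\Id)}=\Bigl(\frac{2\sqrt{aa'}}{a+a'}\Bigr)^{d/2}\calN\Bigl(0,\frac{2aa'}{a+a'}\Id\Bigr).
\]
For $a\in\{1,4\}$ and $a'=5/2$, the ratio $2\sqrt{aa'}/(a+a')$ is less than $0.974<e^{-1/40}$, and the variance is at most $4$. Subadditivity of the square root gives $\int\sqrt{pq}\le\sqrt2e^{-d/80}$ and $\int(v^\T y)^2\sqrt{pq}\le4\sqrt2e^{-d/80}$. Since $\sqrt{pq}$ is even, \eqref{eq:dirichlet} and \eqref{eq:bc} yield
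\[
v^\T Hv\le\frac K2\int\sqrt{pq}\int(v^\T y)^2\sqrt{pq}\le4Ke^{-d/40}.
\]

\emph{Part 2.} The maximum likelihood sampler is $\calN(0,1+b^2)$, for which $w\le\sqrt{e(1+b^2)}$. Hence $H\ge\calD_1(s)\ge I/(2\sup w)\ge c/b$.

Now let $q=\calN(\mu,\sigma^2)$ have $R\ge1/4$. Lemma~\ref{lem:edge} and \eqref{eq:bc} give $(\int\sqrt{pq})^2\ge2G_K/K\ge c_K$. So for one choice of sign,
\[
c_K\le\int\sqrt{\calN(\pm b,1)\,q}=\sqrt{\frac{2\sigma}{1+\sigma^2}}\exp\Bigl(-\frac{(\mu\mp b)^2}{4(1+\sigma^2)}\Bigr).
\]
By symmetry take the upper sign. Then $\sigma\le C_K$ and $|\mu-b|\le C_K$. Using $(s-s')^2\le2(s-1)^2+2(s'-1)^2$ and $k_K\rho_0\le K\rho_1$,
\[
H\le2K\,\E_q(1-\tanh(by))^2\le8K\bigl(q(\{y<b/2\})+e^{-2b^2}\bigr)\le C_Ke^{-c_Kb^2}.\qedhere
\]
\end{proof}

\subsection{The Rate of Posterior Collapse}

\ratethm*
\begin{proof}
The matrices $H$ and $\Sigma$ commute with coordinate permutations, so they act as scalars on the complement of $(1,\dots,1)$. We may therefore take $v$ with $f:=v^\T s=(T(y^{(1)})-T(y^{(2)}))/\sqrt2$. Swapping the first two coordinates of a negative preserves its law and its weight, and changes the sign of $f$. So $\E[v^\T U\mid y_0]=a(y_0)f(y_0)$, where $a(y_0):=\E[1-\pi_0\mid y_0]$. Moreover, $v^\T U$ is $f(y_0)$ minus its conditional mean given the unordered candidates, so $v^\T Hv=\E[f(y_0)\,v^\T U]$. Thus
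\[
G_K=\E_p[a],\qquad v^\T Hv=\E_p[af^2],\qquad v^\T\Sigma v=\E_p[a^2f^2].
\]
We claim that, for $j\in\{1,2\}$ and $\phi\in\{1,f^2\}$,
\begin{equation}\label{eq:rate}
d^{-1}\log\E_p[a^j\phi]\to-E_j(c).
\end{equation}
This implies the theorem. Indeed, $G_K\le R\le G_K\log(eK/G_K)$ by the proof of Lemma~\ref{lem:edge}. By \eqref{eq:VM}, $v^\T V_Mv$ lies between the maximum and the sum of $1/(Mv^\T Hv)$ and $v^\T\Sigma v/(v^\T Hv)^2$.

To prove \eqref{eq:rate}, let $\gamma$ attain the maximum in $E_j(c)$. Put
\[
\alpha:=\frac1{1+\gamma},\qquad Z:=\int p_1^\alpha q_1^{1-\alpha},\qquad\tilde p:=p_1^\alpha q_1^{1-\alpha}/Z.
\]
The expectation of $\phi$ under $\tilde p^{\otimes d}$ is positive and independent of $d$. It is finite by H\"older's inequality.

\emph{Upper bound.} We have $1-\pi_0\le\sum_{k\ge1}(w(y_k)/w(y_0))^\alpha$, so $a\le\min(1,KZ^dw^{-\alpha})$. Hence $a^j\le(KZ^dw^{-\alpha})^\gamma$. Since $pw^{-\alpha\gamma}=Z^d\tilde p^{\otimes d}$,
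\[
\E_p[a^j\phi]\le K^\gamma Z^{d(1+\gamma)}\,\E_{\tilde p^{\otimes d}}\phi=e^{-dE_j(c)+o(d)}.
\]

\emph{Lower bound.} Let $b_p:=\mathrm{KL}(\tilde p\|p_1)$ and $b_q:=\mathrm{KL}(\tilde p\|q_1)$. For $\e>0$, let
\[
S:=\{y:|d^{-1}\log w(y)-\E_{\tilde p}\log(p_1/q_1)|\le\e\}.
\]
By the law of large numbers, $\tilde p^{\otimes d}(S)\to1$. On $S$ we have $p\ge e^{-d(b_p+\e)}\tilde p^{\otimes d}$ and $q\ge e^{-d(b_q+\e)}\tilde p^{\otimes d}$. Some negative falls in $S$ with probability at least $\frac12\min(1,Kq(S))$. If this happens and $y_0\in S$, then $1-\pi_0\ge\frac12e^{-2\e d}$. Restricting to $y_0\in S$ and letting $\e\to0$,
\[
\liminf d^{-1}\log\E_p[a^j\phi]\ge-b_p-j(b_q-c)_+.
\]
Differentiating $-(1+\gamma)\log Z$ shows that $\gamma\mapsto\gamma D_{1/(1+\gamma)}$ has value $b_p+\gamma b_q$ and derivative $b_q$. At the maximizer, $b_q>c$ forces $\gamma=j$, and $b_q<c$ forces $\gamma=0$. In every case, $b_p+j(b_q-c)_+=b_p+\gamma(b_q-c)=E_j(c)$. This proves \eqref{eq:rate}.
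\end{proof}

\end{document}
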